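# A direct proof of the unidimensionality test for low-rank data matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng and He (2009) test whether the mean of a data matrix has rank one by forming a contrast of its second singular component. Their main theorem states that the studentized contrast is asymptotically standard normal under the null hypothesis, and they reach it through the theory of constrained M-estimation. We give a short proof that does not use that theory. The contrast is applied to the data first, which removes the mean exactly, so only consistency of the singular vector is needed. The same elementary bounds give the other five theorems of their paper. We also correct a sign in their Bahadur representation, and show by an example that an identifiability condition left implicit there cannot be dropped.

## 1. Introduction

A microarray study measures each gene with $m$ probes on each of $n$ arrays, and so produces an $n\times m$ matrix $\mathbf Y$ for every gene. The multiplicative model of Li and Wong (2001) reduces each row to one expression index, which is appropriate when $E(\mathbf Y)$ has rank one. To check this, Feng and He (2009) compute the second right singular vector $\hat\phi_2$ of $\mathbf Y$, form the scores $\hat\theta_2=\mathbf Y\hat\phi_2$, and examine a contrast $a^T\hat\theta_2$. Their main result, Theorem 3.1, gives the limiting null distribution of this contrast.

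The difficulty is that the scores are dependent, since they all involve $\hat\phi_2$. Feng and He treat the singular vectors as constrained M-estimators. They prove strong consistency, obtain a Bahadur representation from the general theory of He and Shao (1996), and base the tests on the resulting asymptotics. (The details are in a supplement that we have not been able to consult; we compare with the argument as laid out in the article.) Feng and He (2014, Theorem 4.1) later treated robust scores, with least squares as a special case. That result assumes symmetric errors and bounded contrasts, and it draws on the earlier representation.

Our proof rests on a change in the order of multiplication:
$$
n^{-1/2}a^T(\mathbf Y\hat\phi_2)=Z^T\hat\phi_2,\qquad Z=n^{-1/2}\mathbf Y^Ta. \tag{1.1}
$$
Under the null hypothesis, the $m$-vector $Z$ has mean zero and a covariance matrix that does not depend on $n$. We may therefore replace $\hat\phi_2$ by its limit, however it depends on $Z$. What remains is a weighted sum of independent variables. The proof needs no objective function, no expansion of $\hat\phi_2$ and no almost sure convergence. Its only outside tools are the inequalities of Markov and Weyl, Lyapunov's central limit theorem and Slutsky's lemma.

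The ingredients are classical, and our contribution is the shorter route through them. Randles (1982) studies in general when an estimated parameter leaves a limit law unchanged. Läuter (1996) gives exact tests for scores with data-dependent weights under normality. The eigenvector bound that we reprove is the rank-one case of the inequality of Davis and Kahan (1970), in the form and with the argument of Yu, Wang and Samworth (2015). Expanding an eigenvector through its defining equation is also standard; see Anderson (1963) and Johnstone and Yang (2018, Lemma 13).

Section 2 describes the model and the results on estimation, and Section 3 states the results on testing. The theorems are numbered as in Feng and He (2009). Section 4 contains the example on identifiability, and Section 5 concludes. All proofs are in the Appendix, where **Sections A.1 and A.2 form the complete proof of the main theorem**.

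## 2. Model and estimation

### 2.1. The model and its assumptions

Let $m\ge2$ be fixed and let $n\to\infty$. The rows of $\mathbf Y$ are
$$
y_i=\theta_{1i}\phi_1+\theta_{2i}\phi_2+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}
$$
We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The assumptions of Feng and He (2009) are the following, for $j=1,2$.

- **(M1)** The vectors $\phi_1,\phi_2\in\mathbb R^m$ are orthonormal.
- **(M2)** The $\theta_{ji}$ are independent, with means $\mu_{ji}$, variance $\sigma_j^2$, and finite third and fourth central moments that depend only on $j$. The two vectors $\underline\mu_j=(\mu_{j1},\dots,\mu_{jn})^T$ are orthogonal.
- **(M3)** The $\varepsilon_i$ are i.i.d. with mean zero and covariance $\sigma^2I_m$. Their coordinates have common finite third and fourth moments $\gamma^3$ and $\tau^4$.
- **(M4)** The families $\{\theta_{1i}\}$, $\{\theta_{2i}\}$ and $\{\varepsilon_i\}$ are independent of one another.
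- **(M5)** $n^{-1}\|\underline\mu_j\|^2\to\mu_j^2<\infty$, and $\mu_1^2+\sigma_1^2>\mu_2^2+\sigma_2^2$.
- **(M6)** $\sum_i\mu_{ji}^4=O(n)$.

We allow the means to change with $n$, while the centered variables form fixed sequences. The matrix
$$
\Gamma_n=\sum_{j=1}^2\bigl(n^{-1}\|\underline\mu_j\|^2+\sigma_j^2\bigr)\phi_j\phi_j^T+\sigma^2I_m
$$
has eigenvalue $\lambda_{jn}=n^{-1}\|\underline\mu_j\|^2+\sigma_j^2+\sigma^2$ at $\phi_j$. Its other $m-2$ eigenvalues equal $\sigma^2$.

We also state the condition that makes the second component identifiable.

- **(I)** $\mu_2^2+\sigma_2^2>0$. If $m=2$, it is enough that $\mu_2^2+\sigma_2^2+\sigma^2>0$.

Feng and He do not list (I), but it is implicit in their consistency theorem: if $\theta_{2i}\equiv0$, the law of the data does not involve $\phi_2$. Section 4 shows that their main theorem is also false without it. **Model (2.1), (M1)–(M6) and (I) are assumed in all the theorems below.**

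### 2.2. Estimation of column effects

Let $G=n^{-1}\mathbf Y^T\mathbf Y$ have eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$. The least squares estimates given by the singular value decomposition are the corresponding orthonormal eigenvectors $\hat\phi_1,\hat\phi_2$. As usual, their signs are fixed by $\hat\phi_j^T\phi_j\ge0$.

**Theorem 2.1.** *For $j=1,2$, $\hat\phi_j\to\phi_j$ almost surely.*

**Theorem 2.2.** *Let $D_{jn}=2(\lambda_{jn}I_m-\Gamma_n)+4\lambda_{jn}\phi_j\phi_j^T$. For $j=1,2$ and every $\epsilon>0$, almost surely,*
$$
\hat\phi_j-\phi_j=n^{-1}D_{jn}^{-1}\sum_{i=1}^n\bigl[2y_iy_i^T\phi_j-2(\phi_j^Ty_i)^2\phi_j\bigr]+o(n^{-1+\epsilon}). \tag{2.2}
$$

The matrix $D_{jn}$ is the same as in Feng and He (2009), but their display has a minus sign before the leading term. To check the sign, take $\Gamma_n=\operatorname{diag}(2,1)$ and let $G$ differ from it by a small off-diagonal entry $t$. Then $\hat\phi_1-\phi_1=(0,t)^T+O(t^2)$, in agreement with (2.2).

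### 2.3. Prediction of row effects

The predicted row effects are $\hat\theta_j=\mathbf Y\hat\phi_j$, with entries $\hat\theta_{ji}=y_i^T\hat\phi_j$.

**Theorem 2.3.** *For $j=1,2$,*
$$
\max_{i\le n}|\hat\theta_{ji}-\theta_{ji}-\varepsilon_i^T\phi_j|=O_p(n^{-1/4}).
$$

This includes the convergence in distribution that Feng and He state for each fixed row.

## 3. Hypothesis testing

The null hypothesis is $H_0:\underline\mu_2=0$. We call a nonrandom vector $a\in\mathbb R^n$, depending on $n$, a *target direction* if
$$
a^T\underline\mu_1=0,\qquad \|a\|^2=n,\qquad \max_i a_i^2/n\to0.
$$
All three tests are studentized by
$$
\hat\sigma^2=n^{-1}\|\hat\theta_2\|^2-\Bigl(n^{-1}\sum_i\hat\theta_{2i}\Bigr)^2 .
$$

### 3.1. One target direction

The following is the main theorem. Its proof uses none of Theorems 2.1–2.3.

**Theorem 3.1.** *Under $H_0$, for every target direction $a$,*
$$
n^{-1/2}a^T\hat\theta_2/\hat\sigma\xrightarrow{L}N(0,1).
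$$

### 3.2. Several directions

**Theorem 3.2.** *Let $k$ be fixed, and let the rows of the $k\times n$ matrix $A$ be mutually orthogonal target directions. Under $H_0$,*
$$
n^{-1}\|A\hat\theta_2\|^2/\hat\sigma^2\xrightarrow{L}\chi^2_k.
$$

Neither this test nor the two-sided test from Theorem 3.1 depends on the sign chosen for $\hat\phi_2$.

### 3.3. The maximum over directions

For mutually orthogonal target directions $a^{(1)},\dots,a^{(n-1)}$, put
$$
M_n=\max_{l<n}n^{-1/2}a^{(l)T}\hat\theta_2,\qquad
c_n=\sqrt{2\ln(n-1)},\qquad
b_n=c_n-\frac{\ln(4\pi\ln(n-1))}{2c_n}.
$$

**Theorem 3.3.** *Suppose also that the $\theta_{2i}$ and the vectors $\varepsilon_i$ are normal. Under $H_0$, for every real $x$,*
$$
P\{c_n(M_n/\hat\sigma-b_n)\le x\}\to\exp(-e^{-x}).
$$

## 4. An example without identifiability

Let $m\ge3$, and let $e_1,\dots,e_m$ be the standard basis. Take $\phi_j=e_j$ and $a=(1,\dots,1)^T$. Let $\theta_{2i}=0$ and $\theta_{1i}\sim N(\mu_{1i},1)$, for any $\underline\mu_1\perp a$ satisfying (M5) and (M6). For the errors take
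$$
\varepsilon_i=\sqrt m\,\xi_i\,e_{J_i}.
$$
Here $J_i$ is uniform on $\{1,\dots,m\}$, and the $\xi_i$ are copies of a bounded variable $\xi$ with mean $0$, variance $1$ and $E\xi^3>0$. All these variables are independent. Then (M1)–(M6) and $H_0$ hold with $\sigma=1$, and $a$ is a target direction, but (I) fails.

**Proposition 4.1.** *Let $\rho=E\xi^3/(E\xi^4)^{1/2}$, and let $N_1,\dots,N_m$ be independent standard normal variables. In this example,*
$$
|n^{-1/2}a^T\hat\theta_2/\hat\sigma|\xrightarrow{L}
\Bigl|\rho\max_{2\le l\le m}N_l+\sqrt{1-\rho^2}\,N_1\Bigr|.
$$

Since $\rho>0$ does not depend on $m$, the limiting type I error of the two-sided test is arbitrarily close to one when $m$ is large. Thus (I) cannot be removed from Theorem 3.1 or Theorem 3.2. We do not claim that it is needed for Theorem 3.3.

## 5. Conclusions

The target direction test is valid for two reasons. The contrast annihilates the mean matrix, and the gap around the second eigenvalue makes $\hat\phi_2$ converge to a fixed vector. The limiting distribution of $\hat\phi_2$ plays no part, even for the maximum over $n-1$ directions. When the gap is absent and the errors are skewed, the singular vector can select a direction in which the contrast happens to be large, and the test can lose its level.

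## Appendix: Proofs of main results

Put $\nu_i=Ey_i=\mu_{1i}\phi_1+\mu_{2i}\phi_2$ and $x_i=y_i-\nu_i$. The $x_i$ are independent and centered, with common covariance
$$
\Sigma=\sigma_1^2\phi_1\phi_1^T+\sigma_2^2\phi_2\phi_2^T+\sigma^2I_m.
$$
They satisfy $E\|x_i\|^4\le K$ for a constant $K$, so (M6) gives $\sum_iE\|y_i\|^4=O(n)$.

By (M5) and (I), there is a $g>0$ such that, for $j=1,2$ and all large $n$, $\lambda_{jn}$ is the $j$th largest eigenvalue of $\Gamma_n$ and lies at distance at least $g$ from the other eigenvalues and from zero. We consider only such $n$, and write
$$
\Delta=G-\Gamma_n,\qquad \delta_j=\hat\lambda_j-\lambda_{jn},\qquad h_j=\hat\phi_j-\phi_j.
$$

### A.1. A lemma on consistency

**Lemma A.1.** *We have $\|\Delta\|=O_p(n^{-1/2})$. For $j=1,2$, $|\delta_j|\le\|\Delta\|$ and $\|h_j\|\le2\sqrt2\,\|\Delta\|/g$.*

*Proof.* Since $\underline\mu_1\perp\underline\mu_2$, we have $EG=\Sigma+n^{-1}\sum_i\nu_i\nu_i^T=\Gamma_n$. By independence,
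$$
E\|\Delta\|^2\le n^{-2}\sum_iE\|y_i\|^4=O(n^{-1}),
$$
and Markov's inequality gives the first claim.

The bound on $\delta_j$ is Weyl's inequality: the $j$th largest eigenvalues of two symmetric matrices differ by at most the norm of their difference.

Finally, $G\hat\phi_j=\hat\lambda_j\hat\phi_j$ can be written as
$$
(\lambda_{jn}I_m-\Gamma_n)\hat\phi_j=(\Delta-\delta_jI_m)\hat\phi_j. \tag{A.1}
$$
Let $c=\phi_j^T\hat\phi_j\in[0,1]$. Expanding in an eigenbasis of $\Gamma_n$ shows that the left side has norm at least $g\sqrt{1-c^2}$. The right side has norm at most $2\|\Delta\|$. The last claim follows because $\|h_j\|^2=2(1-c)\le2(1-c^2)$. ∎

### A.2. Proof of Theorem 3.1

Under $H_0$ we have $\sum_ia_i\nu_i=(a^T\underline\mu_1)\phi_1=0$. The vector in (1.1) is therefore $Z=n^{-1/2}\sum_ia_ix_i$, which has mean zero and covariance $\Sigma$. In particular $Z=O_p(1)$, and Lemma A.1 gives
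$$
n^{-1/2}a^T\hat\theta_2=Z^T\phi_2+Z^Th_2=Z^T\phi_2+o_p(1).
$$

The variable $Z^T\phi_2$ has variance $s^2=\sigma_2^2+\sigma^2=\lambda_{2n}>0$. It is a sum of independent centered terms whose fourth moments add up to at most
$$
Kn^{-2}\sum_ia_i^4\le K\max_ia_i^2/n\to0.
$$
By Lyapunov's theorem, $Z^T\phi_2\xrightarrow{L}N(0,s^2)$.

It remains to treat $\hat\sigma$. Let $\bar y$ and $\bar x$ be the averages of the $y_i$ and the $x_i$. Under $H_0$, $\bar y^T\phi_2=\bar x^T\phi_2$ has mean zero and variance $s^2/n$. Also $\|\bar y\|^2\le\operatorname{tr}G=O_p(1)$. Lemma A.1 now gives
$$
\hat\sigma^2=\hat\lambda_2-(\bar x^T\phi_2+\bar y^Th_2)^2=s^2+O_p(n^{-1/2}). \tag{A.2}
$$
Slutsky's lemma completes the proof. ∎

### A.3. Proofs for the other two tests

*Proof of Theorem 3.2.* For each unit vector $t\in\mathbb R^k$, the vector $A^Tt$ is a target direction. Theorem 3.1 and the Cramér–Wold device give $n^{-1/2}A\hat\theta_2/\hat\sigma\xrightarrow{L}N(0,I_k)$. Now take squared norms. ∎

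*Proof of Theorem 3.3.* Let $Z^{(l)}$ be the vector $Z$ for the direction $a^{(l)}$. By orthogonality of the directions, the variables $\phi_2^TZ^{(l)}/s$ are independent standard normals. Their maximum $R_n$ satisfies
$$
P\{c_n(R_n-b_n)\le x\}\to\exp(-e^{-x})
$$
by the classical limit theorem for normal maxima [Leadbetter, Lindgren and Rootzén (1983), Theorem 1.5.3]. In particular $R_n=O_p(c_n)$.

If $\sum_iw_i^2=1$, expanding the fourth power and using independence gives
$$
E\Bigl\|\sum_iw_ix_i\Bigr\|^4\le K\sum_iw_i^4+3K\sum_{i\ne i'}w_i^2w_{i'}^2\le3K.
$$
Hence $E\max_l\|Z^{(l)}\|^4\le3Kn$, and
$$
|M_n-sR_n|\le\|h_2\|\max_l\|Z^{(l)}\|=O_p(n^{-1/4}).
$$
Together with (A.2), this yields
$$
c_n(M_n/\hat\sigma-R_n)=O_p(c_nn^{-1/4}+c_n^2n^{-1/2})=o_p(1).\qquad∎
$$

### A.4. Proofs for Section 2

*Proof of Theorem 2.3.* The $i$th difference equals $y_i^Th_j$. Since $E\max_i\|y_i\|^4=O(n)$, Lemma A.1 gives the result. ∎

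The two almost sure statements need an almost sure bound on $\Delta$.

**Lemma A.2.** *For every $\epsilon>0$, $\|\Delta\|=o(n^{-1/2+\epsilon})$ almost surely.*

*Proof.* Write
$$
n\Delta=\sum_i(x_ix_i^T-\Sigma)+\sum_i(\nu_ix_i^T+x_i\nu_i^T).
$$
By Kolmogorov's criterion, partial sums of independent centered variables with bounded variances are almost surely $o(n^{1/2+\epsilon})$. This handles the first sum.

The weights in the second sum may change with $n$, so we use the usual exponential bound. It suffices to consider $\sum_iw_i\eta_i$, where $w_i$ is a fixed coordinate of $\nu_i$ and $\eta_i$ is a fixed coordinate of $x_i$. By (M5) and (M6), $\sum_iw_i^2=O(n)$ and $\max_i|w_i|=O(n^{1/4})$. The series $\sum_ii^{-1-\epsilon}\eta_i^4$ has finite mean, so $\max_{i\le n}|\eta_i|=O(n^{(1+\epsilon)/4})$ almost surely. Thus $U_{ni}=n^{-1/2-\epsilon}w_i\eta_i$ satisfies $\max_i|U_{ni}|\to0$ almost surely.

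The positive variable $\Pi_n=\prod_i(1+U_{ni}+U_{ni}^2)$ has mean at most $\exp(\sum_iEU_{ni}^2)=O(1)$. By Markov's inequality and the Borel–Cantelli lemma, $\Pi_n\le n^2$ eventually. Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\sum_iU_{ni}\le2\ln n$ eventually. The same argument applies to $-U_{ni}$. Hence $\sum_iw_i\eta_i=O(n^{1/2+\epsilon}\ln n)$ almost surely, which suffices because $\epsilon$ is arbitrary. ∎

*Proof of Theorems 2.1 and 2.2.* Theorem 2.1 follows from Lemmas A.1 and A.2.

For Theorem 2.2, apply $Q=I_m-\phi_j\phi_j^T$ to (A.1). This leaves the left side unchanged, and so
$$
(\lambda_{jn}I_m-\Gamma_n)h_j=Q\Delta\phi_j+Q(\Delta-\delta_jI_m)h_j.
$$
We have $Q\Delta\phi_j=QG\phi_j$ and $\phi_j^Th_j=-\|h_j\|^2/2$. Therefore
$$
D_{jn}h_j=2QG\phi_j+2Q(\Delta-\delta_jI_m)h_j-2\lambda_{jn}\|h_j\|^2\phi_j .
$$
The first term on the right is $n^{-1}$ times the sum in (2.2). By Lemma A.1, the other two are bounded by a constant times $\|\Delta\|^2$, which is almost surely $o(n^{-1+\epsilon})$ by Lemma A.2. Every eigenvalue of the symmetric matrix $D_{jn}$ has absolute value at least $2g$, so multiplying by $D_{jn}^{-1}$ proves (2.2). ∎

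### A.5. Proof of Proposition 4.1

For $l\ge2$, let $Z_l=n^{-1/2}\sum_i\varepsilon_{il}$ be the $l$th coordinate of $Z$, and let $W_l=\sqrt n\,(G_{ll}-1)$. Let $\kappa\ge2$ be an index maximizing $W_l$. By the central limit theorem, $(Z_l,W_l)_{l\ge2}$ has a centered normal limit with
$$
\operatorname{Cov}(Z_l,Z_{l'})=1_{\{l=l'\}},\quad
\operatorname{Cov}(Z_l,W_{l'})=\gamma^31_{\{l=l'\}},\quad
\operatorname{Cov}(W_l,W_{l'})=\tau^41_{\{l=l'\}}-1,
$$
where $\gamma^3=\sqrt m\,E\xi^3$ and $\tau^4=mE\xi^4$.

In the limit, add one independent standard normal variable to all the $W_l$. This preserves their order and makes the $m-1$ pairs independent, each with correlation $\gamma^3/\tau^2=\rho$. Ties thus have probability zero in the limit, and
$$
Z_\kappa\xrightarrow{L}\rho\max_{2\le l\le m}N_l+\sqrt{1-\rho^2}\,N_1 .
$$

We next show that $v=\hat\phi_2$ equals $\pm e_\kappa+o_p(1)$. The bounds on $\Delta$, $\delta_2$ and $h_1$ in Lemma A.1 do not use (I). Hence $v_1=-v^Th_1$ and the entries $G_{l1}$, $l\ge2$, are $O_p(n^{-1/2})$. The block $(G_{ll'})_{l,l'\ge2}$ is diagonal, so
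$$
(\hat\lambda_2-G_{ll})v_l=G_{l1}v_1=O_p(n^{-1}),\qquad l\ge2.
$$
By the min–max principle, $\hat\lambda_2$ is at least the smaller eigenvalue of the principal submatrix of $G$ on $\{1,\kappa\}$. That eigenvalue is $G_{\kappa\kappa}-O_p(n^{-1})$, because $G_{1\kappa}^2=O_p(n^{-1})$ and $G_{11}-G_{\kappa\kappa}\to\mu_1^2+1$ in probability. For $l\notin\{1,\kappa\}$ it follows that
$$
\sqrt n\,(\hat\lambda_2-G_{ll})\ge W_\kappa-W_l-o_p(1).
$$
The right side is bounded away from zero in probability, so $v_l=o_p(1)$, as required.

Finally, $Z=O_p(1)$ and $\hat\sigma^2=\hat\lambda_2-(Z^Tv)^2/n\to1$ in probability. By (1.1), the absolute value of the statistic is $|Z_\kappa|+o_p(1)$. ∎
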